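# A Bézout-type bound for chains of Pareto critical points in polynomial multi-objective optimization with application to group dynamic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many Pareto critical points can follow one another if each improves on the previous one in every objective. For $m$ polynomial objectives of degree at most $d\ge2$ on $\mathbb R^n$, we prove that such a chain has at most $C(m)n^{4m}(2d-3)^n$ points. For fixed $m$ and $n$, the order $d^n$ is optimal. For chains of regular points, which include all chains of a generic problem, the bound improves to $C(m)n^{2m-2}(d-1)^n$, and to the optimal order $n^{m-1}$ for quadratic objectives with $m$ fixed. A similar bound holds for piecewise polynomial objectives on convex polynomial feasible sets satisfying Slater's condition. For DC problems in this class with a bounded improving set, it limits the number of runs after which the proximal point method, restarted from arbitrary strictly better points, ends at a weak Pareto point. It also limits the number of successive traps of a group whose members all gain from one trap to the next.

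**Keywords** Multi-objective programming · Pareto critical point · proximal point method · DC function · Bézout bound · variational rationality

## 1 Introduction

This paper concerns the gap between Pareto critical points, which descent methods find, and weak Pareto points, which their users want. For convex objectives the two notions coincide, and the proximal point method reaches a weak Pareto point (see Bonnel et al. [6]). Its non-convex extensions guarantee criticality (see Bento et al. [3,4] and Tuyen et al. [17]). In particular, Bento, Bitar, Cruz Neto, Soubeyran and Souza [2] treat differences of convex functions (DC functions) under the constraint that no objective may increase. They leave weak Pareto points, and group dynamics ending in traps, for future research.

A method that has stopped at a critical point can be restarted from a better point. For one polynomial of degree $d$ in $n$ variables, there are at most $(d-1)^n$ runs, because there are at most that many critical values. With several objectives the critical values usually form a continuum. The relevant quantity is then the length of a *chain* of Pareto critical points,
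$$F(x^1)\prec F(x^2)\prec\dots\prec F(x^L).$$

Several works describe Pareto values by algebraic means, for instance through semialgebraic sets containing them (e.g. Kim et al. [11]) or by elimination (e.g. van Rooij et al. [18]). The algebraic degree of Nie and Ranestad [14] counts critical points when all objectives but one are fixed. Bounds polynomial in $n$ are known for the topology of sets defined by few quadratics (e.g. Barvinok [1], Grigoriev and Pasechnik [8]). These results do not bound $L$. The degree of a hypersurface controls its intersections with a line, whereas a chain lies on an arbitrary increasing curve, whose degree may grow with $L$.

Our aim is to show that a bound of Bézout type holds nevertheless. For $m$ polynomials of degree at most $d\ge 2$ on $\mathbb R^n$ we obtain the following, with $C(m)=(2m)^{O(m^2)}$.

| Chain | Upper bound for $L$ | Attained in examples |
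|---|---|---|
| arbitrary | $C(m)\,n^{4m}(2d-3)^n$ | $(d-1)^n$ |
| regular points | $C(m)\,n^{2m-2}(d-1)^n$ | $(d-1)^n$ |
| regular points, $d=2$ | $C(m)\,n^{m-1}$ | $\lfloor n/(m-1)\rfloor^{m-1}$ for $m\ge2$ |

Regularity is defined in Section 3. It holds at every Pareto critical point after almost any common linear perturbation of the objectives. Thus, for generic data, a fixed number of additional objectives multiplies the scalar bound only by a polynomial in $n$, uniformly in $d$. We know of no earlier bound of this order.

The proof removes one objective at a time. Points of a chain become local minimizers of a max-type function on the critical set, and the passes between them are critical for fewer objectives. Morse theory for several functions goes back to Smale [16] and Wan [19]. For two functions, Budney and Kaczynski [7] apply it along increasing paths in the objective space. Counting components by perturbation and Bézout's theorem is the method of Milnor [12], and the elimination of a non-algebraic curve from a count is in the spirit of Khovanskii [10]. The new step is a reduction that loses only a factor independent of $n$ and $d$.

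Section 2 collects the tools. Section 3 defines chains and critical points, and Section 4 states the restarted algorithm. The bounds are proved in Section 5 and applied to group dynamics in Section 6. Section 7 gives the lower bounds.

## 2 Polynomial systems and Morse theory

We use Sard's theorem and standard facts on semialgebraic sets: finiteness of the number of components, curve selection, piecewise smoothness and monotonicity of functions of one variable, and the dimension of generic fibers; see [5].

Write $w=(x,u)\in\mathbb R^n\times\mathbb R^r$ and $N=n+r$. We call $x$ the main variables and $u$ the auxiliary variables. Fix an integer $\delta\ge1$. A polynomial has *size at most* $\sigma\in\{1,2,\dots\}$ if its degree is at most $\sigma\delta$ in $x$ and at most $3\sigma$ in $u$. Size bounds add under multiplication and are preserved by sums and differentiation. Put
$$\mathcal B=\binom{n+r}{r}3^r\delta^n. \tag{1}$$

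**Proposition 1** *A system of $N$ polynomials of sizes at most $\sigma_1,\dots,\sigma_N$ has at most $\mathcal B\,\sigma_1\cdots\sigma_N$ nonsingular zeros.*

*Proof* The bihomogeneous Bézout theorem [13] bounds their number by the coefficient of $X^nU^r$ in $\prod_j\sigma_j(\delta X+3U)$. □

Let $P=(P_1,\dots,P_{N-e})$ have independent gradients at finitely many given points. Choose constant vectors $\omega_1,\dots,\omega_e$ such that
$$\Delta=\det(\nabla P_1,\dots,\nabla P_{N-e},\omega_1,\dots,\omega_e) \tag{2}$$
is nonzero at all these points. Let $D_lf$ be this determinant with $\omega_l$ replaced by $\nabla f$. On the manifold $\{P=0,\ \Delta\ne0\}$, the functions $\zeta_l=\langle\omega_l,w\rangle$ are local coordinates, and Cramer's rule gives
$$D_lf=\Delta\,\frac{\partial f}{\partial\zeta_l}. \tag{3}$$
The size of $D_lf$ is at most the sum of the sizes of $f,P_1,\dots,P_{N-e}$.

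Next, consider the minimization of a smooth function $\varphi$ on a set $E$ defined by finitely many smooth equations and weak inequalities. Assume that the active gradients are independent at every point of $E$ (LICQ). A Karush–Kuhn–Tucker (KKT) point is *nondegenerate* if the multipliers of the active inequalities are positive and the KKT equations of the active constraints have a nonsingular Jacobian. Write $E_t=\{w\in E:\varphi(w)\le t\}$.

**Proposition 2** *Let $t<t'$ and let $E_{t'}$ be compact.*

i) *If no KKT point has value in $[t,t']$, then distinct components of $E_t$ lie in distinct components of $E_{t'}$.*

ii) *Suppose that exactly one KKT point has value in $[t,t']$, that it is nondegenerate, and that its value lies in $(t,t')$. Then at most one pair of components of $E_t$ is joined in $E_{t'}$, and this can happen only in the component containing that point.*

*Proof* These are consequences of the deformation and cell-attachment theorems of constrained Morse theory; see [9, Chapter 3]. In the first case $E_t$ is a deformation retract of $E_{t'}$. In the second, one cell is attached at the KKT point. □

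## 3 Multi-objective optimization

For vectors, $v\preceq v'$ and $v\prec v'$ denote the componentwise weak and strict inequalities. Let $\mathcal D\subset\mathbb R^n$ be closed and convex, and let $F=(f_1,\dots,f_m)$ be locally Lipschitz. A point $x\in\mathcal D$ is a *weak Pareto point* if no $x'\in\mathcal D$ satisfies $F(x')\prec F(x)$. As in [2], it is *Pareto critical* if
$$\max_i f_i^\circ(x;x'-x)\ge0\qquad\text{for all }x'\in\mathcal D, \tag{4}$$
where $f_i^\circ$ is the Clarke directional derivative.

For a map $y$ with values in $\mathbb R^k$, a *$y$-chain* of length $L$ is a sequence $w^1,\dots,w^L$ with $y(w^1)\prec\dots\prec y(w^L)$.

Let $y=(y_1,\dots,y_k)$ and $c=(c_1,\dots,c_p)$ be lists of polynomials, where $c$ may be empty. A point $w$ is a *critical point of $(y;c)$* if there are $\mu\in\mathbb R^k_+\setminus\{0\}$ and $\nu\in\mathbb R^p$ such that
$$\sum_i\mu_i\nabla y_i(w)+\sum_j\nu_j\nabla c_j(w)=0,\qquad c(w)=0. \tag{5}$$
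It is *regular* if, for some such multipliers, the left-hand sides of (5) have a surjective differential with respect to $(w,\mu,\nu)$. It is *nondegenerate* if, in addition, $\mu\succ0$ and $(\mu,\nu)$ spans all linear relations among the gradients in (5).

**Remark 1** For polynomial $F$ and $\mathcal D=\mathbb R^n$, the Pareto critical points are the critical points of $(F;\emptyset)$. Apply Sard's theorem to $(x,\mu)\mapsto\sum_i\mu_i\nabla f_i(x)$ on $\{\sum_i\mu_i=1\}$. It shows that, for almost every $a\in\mathbb R^n$, all Pareto critical points of the objectives $f_i-\langle a,\cdot\rangle$ are regular.

**Remark 2** For $0<\theta<1/k$, put $y^\theta_i=y_i-\theta\sum_jy_j$. A given $y$-chain is a $y^\theta$-chain for small $\theta$. If $\sum_i\mu_i=1$, then
$$\sum_i\mu_iy_i=\sum_i\Big(\mu_i+\frac{\theta}{1-k\theta}\Big)y_i^\theta. \tag{6}$$
This invertible change of objectives therefore turns nonnegative multipliers into positive ones.

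Non-smooth and constrained problems will be treated under the following assumption.

**Condition 1:** Each $f_i$ is continuous and agrees at every point with one of finitely many polynomials $f_{il}$. The set $\mathcal D$ is given by finitely many convex polynomial inequalities $c_j\le0$, and some point of $\mathcal D$ satisfies all the non-affine ones strictly. There are $s$ polynomials $f_{il},c_j$ in total, all of degree at most $d$, where $d\ge2$. We put $s_0=\min\{s,n+1\}$.

For example, $f_i$ may be a maximum of convex polynomials minus a convex polynomial.

**Lemma 1** *Under Condition 1, the Pareto critical points can be divided into at most $s^{s_0}$ classes with the following property. For each class there are a non-empty $I\subset\{1,\dots,m\}$ and a system $(y;c')$ of at most $s_0$ polynomials of degree at most $d$, such that every $x$ in the class is critical for $(y;c')$ and $y(x)=(f_i(x))_{i\in I}$.*

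*Proof* By (4), the origin minimizes the convex function $\max_if_i^\circ(x;\cdot)$ on $\mathcal D-x$. Hence
$$0\in\operatorname{conv}\bigcup_i\partial f_i(x)+N_{\mathcal D}(x).$$
The Clarke subdifferential $\partial f_i(x)$ lies in the convex hull of the gradients of the active pieces [15, Proposition 4.3.1]. The normal cone is generated by the gradients of the active constraints. So $(0,1)\in\mathbb R^{n+1}$ is a nonnegative combination of active vectors $(\nabla f_{il}(x),1)$ and $(\nabla c_j(x),0)$. By Carathéodory's theorem, at most $s_0$ of them are needed.

Classify the points by the set of polynomials used, and let $I$ consist of the objectives that occur. For $i\in I$, let $y_i$ be the first piece of $f_i$ that is used. Let $c'$ consist of the constraints used and the differences $f_{il}-y_i$ for the other pieces used. Regrouping the combination gives (5). □

## 4 The algorithm

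Let $F=G-H$, where $G$ and $H$ have convex components and $H$ is continuously differentiable. Let $q$ be a quasi distance such that, for some $\alpha,\beta>0$,
$$\alpha\|x-x'\|\le q(x,x')\le\beta\|x-x'\|. \tag{7}$$
Take $z\in\mathbb R^m_+\setminus\{0\}$, unit vectors $\varepsilon^k\succ0$, and a bounded sequence $\lambda_k>0$ with $\liminf_k\lambda_k\langle\varepsilon^k,z\rangle>0$. Each run below is the method of [2].

**ALGORITHM 1.**

**Initialization:** Choose $x^0\in\mathcal D$ such that $\Omega=\{x\in\mathcal D:F(x)\preceq F(x^0)\}$ is bounded.

**Run:** As long as $x^k$ is not Pareto critical, let $x^{k+1}$ minimize
$$\Big\langle G(x)-JH(x^k)(x-x^k)+\frac{\lambda_k}{2}q^2(x^k,x)\varepsilon^k,\ z\Big\rangle$$
over $\{x\in\mathcal D:F(x)\preceq F(x^k)\}$. The output $\hat x$ is the last iterate or, if the sequence is infinite, any cluster point.

**Restart:** If $\hat x$ is a weak Pareto point, stop. Otherwise start a new run from any point of $\mathcal D$ whose value is $\prec F(\hat x)$.

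**Proposition 3** *Algorithm 1 is well-defined. Its outputs are Pareto critical, and each has a strictly smaller value than the previous one in every objective.*

*Proof* All subproblems are posed on non-empty compact subsets of $\Omega$, so minimizers and cluster points exist. Cluster points are Pareto critical by [2, Theorem 2]. The sign normalization made in [2] only provides lower bounds, which here follow from compactness. Finally, $F$ does not increase during a run, and it decreases strictly at a restart. □

**Remark 3** The restart requires a global search, but the improvement may be arbitrarily small and chosen by an adversary. If $\hat x$ is not a weak Pareto point, the better points form a non-empty relatively open subset of $\mathcal D$. Independent sampling from any distribution with support $\mathcal D$ then finds one almost surely. We bound the number of runs, not the cost of a run or of this search.

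## 5 Convergence analysis

### 5.1 Removing one objective

Let $P$ be a possibly empty list of polynomials on $\mathbb R^N$. A *patch over $P$* is a set
$$\Lambda=\{w:P(w)=0,\ g_1(w)\le0,\dots,g_\ell(w)\le0\},$$
where the $g_j$ are polynomials, one of them is $\|w\|^2-R$, and the gradients of $P$ are independent at every point of $\Lambda$.

The patch is *balanced* for a polynomial map $y:\mathbb R^N\to\mathbb R^k$ if, along every $C^1$ arc $w(\tau)$ in $\Lambda$, each vector $\frac{d}{d\tau}y(w(\tau))$ is orthogonal to some vector $\succ0$.

**Lemma 2** *Let $\Lambda$ be balanced for $y$. Every $v\in y(\Lambda)$ has a neighborhood that contains no other $v'\in y(\Lambda)$ with $v'\preceq v$ or $v'\succeq v$.*

*Proof* Suppose that such points $v'\preceq v$ accumulate at $v$; the other case is symmetric. Compactness and curve selection give a continuous semialgebraic arc in $\Lambda$ with $y(w(0))=v$, and with $y(w(\tau))\preceq v$ and $y(w(\tau))\ne v$ for $\tau>0$. For small $\tau>0$ the arc is $C^1$, and each $\frac{d}{d\tau}y_i(w(\tau))$ has constant sign. None of these derivatives is positive and at least one is negative. This contradicts balance. □

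The next lemma is the main step.

**Lemma 3** *Let $\Lambda$ be a patch over $P$ with $\ell$ inequalities, balanced for $y=(y_1,\dots,y_k)$. Suppose that $\Lambda$ contains a $y$-chain of length $L$. Then there are lists $y',g'$ and a $y'$-chain of at least $2^{-k-\ell}L$ nondegenerate critical points of $(y';P,g')$, where*

i) *$g'$ is a sublist of $g$, up to additive constants;*

ii) *$y'$ is either one affine function or, up to the addition of affine functions, a non-empty proper sublist of $y$.*

*Proof* **Step 1: the chain gives separated minimizers.** Choose a curve $\gamma:\mathbb R\to\mathbb R^k$ through the values of the chain, whose components are increasing $C^\infty$ diffeomorphisms of $\mathbb R$. The set $\{t:\gamma(t)\in y(\Lambda)\}$ is compact, and it is discrete by Lemma 2. Write it as $\{t_1,\dots,t_M\}$, where $M\ge L$. Mark points $w^l\in\Lambda$ with $y(w^l)=\gamma(t_l)$, and put
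$$\phi(w)=\max_i\gamma_i^{-1}(y_i(w)).$$
Then $\phi(w)\le t$ if and only if $y(w)\preceq\gamma(t)$.

By Lemma 2, there are disjoint closed balls $V_l$ centered at $\gamma(t_l)$ such that $V_l$ contains no other point of $y(\Lambda)$ that is $\preceq\gamma(t_l)$. Put $U_l=y^{-1}(\operatorname{int}V_l)$. We have $\phi>t_l$ on the compact set $\Lambda\cap\partial U_l$. Choose $\rho>0$ such that $\phi>t_l+3\rho$ there, for every $l$.

For small parameters $a\in\mathbb R^N$, $b\in\mathbb R^k$ and $\kappa\succ0$, define
$$\tilde y_i=y_i+\langle a,w\rangle+b_i,\qquad \tilde g_j=g_j-\kappa_j.$$
Let $\tilde\Lambda\supset\Lambda$ and $\tilde\phi$ be the corresponding set and function. The sets $\tilde\Lambda$ are compact and shrink to $\Lambda$ as $\kappa\to0$. Hence the following hold for all sufficiently small parameters:

(a) $\tilde\Lambda$ lies in the open set $O$ where the gradients of $P$ are independent, and distinct components of $\Lambda$ lie in distinct components of $\tilde\Lambda$;

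(b) $\tilde\phi(w^l)<t_l+\rho$, and $\tilde\phi>t_l+2\rho$ on $\tilde\Lambda\cap\partial U_l$;

(c) if $w\in\tilde\Lambda$ and $\tilde y(w)=\gamma(t)$, then $w\in U_l$ and $t<t_l+\rho$ for some $l$.

To see (c), note that as the parameters tend to zero, every cluster point of such pairs $(w,t)$ satisfies $w\in\Lambda$ and $y(w)=\gamma(t)$. Its second coordinate is therefore some $t_l$.

**Step 2: choice of the parameters.** Consider the minimization of $t$ on
$$E=\{(w,t):P(w)=0,\ \tilde g(w)\preceq0,\ \tilde y(w)\preceq\gamma(t)\}.$$
By Sard's theorem, LICQ holds for almost all small parameters, since each inequality has its own additive parameter. Let $I$ and $J$ be the supports of the multipliers of $\tilde y$ and $\tilde g$ at a KKT point. Then $I\ne\emptyset$, and the point solves the square system
$$\begin{gathered}
\sum_{i\in I}\mu_i\nabla\tilde y_i+\sum_{j\in J}\nu_j\nabla\tilde g_j+\sum_h\pi_h\nabla P_h=0,\qquad P=0,\qquad\tilde g_J=0,\\
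\sum_{i\in I}\mu_i\gamma_i'(t)=1,\qquad\tilde y_I=\gamma_I(t).
\end{gathered} \tag{8}$$

On the open set where $w\in O$ and $\sum_i\mu_i>0$, these equations define a submersion in the unknowns and parameters together. Indeed, vary successively $w$ for the equations $P=0$, then $\mu$ for the normalization, $a$ for the gradient equation, and $b,\kappa$ for the remaining equations. The resulting matrix is block triangular with surjective diagonal blocks. So, for almost all parameters, every solution of (8) in this open set is nonsingular.

The system remains a submersion if we add an equation $\tilde y_i=\gamma_i(t)$ with $i\notin I$, or $\tilde g_j=0$ with $j\notin J$. It is then overdetermined, so it has no solution for almost all parameters. Thus we may assume that all KKT points are nondegenerate.

The KKT points satisfy $t=\tilde\phi(w)$. They form a compact discrete set, so they are finite in number. By the implicit function theorem they depend smoothly on the parameters. Compactness, LICQ and strict complementarity show that no others appear under small changes. The value $t$ of a KKT point satisfies
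$$\frac{\partial t}{\partial a}=\Big(\sum_i\mu_i\Big)w,\qquad\sum_i\frac{\partial t}{\partial b_i}=\sum_i\mu_i>0.$$
So the gradient of this value determines $w$, and the values of distinct KKT points have distinct gradients. A further small change of the parameters makes all these values distinct.

A KKT point of type $(I,J)$ gives a nondegenerate critical point of $(\tilde y_I;P,\tilde g_J)$. Regularity holds because the first line of (8) does not involve $t$ and contributes independent rows to the Jacobian. If the gradients had two independent relations, then some nonzero relation $(\mu',\nu',\pi')$ would satisfy $\sum_i\mu_i'\gamma_i'(t)=0$. It would give a kernel vector of the Jacobian, which is impossible.

Finally, $\tilde y_I=\gamma_I(t)$ at these points and their values $t$ are distinct. Hence the KKT points of a fixed type form a $\tilde y_I$-chain.

**Step 3: passes involve fewer objectives.** Let $b_0$ be the number of components of $\Lambda$. We claim that at least $M-b_0$ KKT points have $I\ne\{1,\dots,k\}$.

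Put $S_t=\{w\in\tilde\Lambda:\tilde\phi(w)\le t\}$. The compact set $E_t$ projects onto $S_t$ with intervals as fibers, so their components correspond. Call two marked points equivalent at time $t$ if they coincide or lie in one component of $S_t$. The number of classes is non-increasing in $t$. It equals $M$ for very negative $t$ and is at most $b_0$ for large $t$.

Fix $t^*$ and take $t^-<t^*<t^+$, with $t^+-t^-<\rho$, such that $[t^-,t^+]$ contains no KKT value other than possibly $t^*$. Suppose that $w^l$ is equivalent to another marked point at time $t^+$. Its component then meets $\partial U_l$. By (b), we have $t^+>t_l+2\rho$, and so $w^l\in S_{t^-}$. Hence the number of classes can drop between $t^-$ and $t^+$ only when components of $S_{t^-}$ are joined.

By Proposition 2, the drop is at most one. Moreover, a drop requires a KKT point of value $t^*$ whose component in $S_{t^+}$ contains two marked points.

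Suppose that this KKT point has $I=\{1,\dots,k\}$. By (c), it lies in some $U_l$, and $t^+<t_l+2\rho$. By (b), its component in $S_{t^+}$ is contained in $U_l$, which contains only one marked point. This contradiction proves the claim.

**Step 4: conclusion.** Repeat Step 2, which did not use balance, with the single objective $y=0$ and with $\gamma(t)=t$. The perturbed objective is affine and has a minimizer on each component of $\tilde\Lambda$. By (a), this gives at least $b_0$ KKT points, which fall into at most $2^\ell$ chains.

The points from Step 3 fall into at most $(2^k-2)2^\ell$ chains. Together these are at most $2^{k+\ell}$ chains of the required form, of total length at least $M\ge L$. The longest one proves the lemma. □

### 5.2 Counting

We now iterate Lemma 3 without changing $P$. In Lemma 4 and Proposition 4, the list $P$ has $N-e$ members, each of size at most $2$, and $\Pi$ denotes the product of their sizes.

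**Lemma 4** *Let $y=(y_1,\dots,y_k)$ and $g$ have sizes at most $\sigma$, where $\sigma\ge4N$. Every finite non-empty set of nondegenerate critical points of $(y;P,g)$ lies in a patch over $P$ that is balanced for $y$ and has $k+3$ inequalities of sizes at most $8(e+1)\sigma$.*

*Proof* At each given point, the only relation among the gradients involves $\nabla y_1$. The other gradients are therefore independent. In particular, the list $h=(y,g)$ has at most $e+1$ members, and we can choose $\Delta$ for $P$ as in (2).

Let $A$ be the matrix with entries $A_{il}=D_lh_i$. These have size at most $\sigma+2N\le2\sigma$. Let $\mu(w)$ be the first row of the adjugate of $AA^\top$. Its entries have size at most $4e\sigma$, or it is the constant $1$ if $A$ has one row.

At each given point, the rows of $A$ are dependent and those other than the first are independent, by (3). Hence $\mu AA^\top=0$, so $\mu A=0$, and the Gram determinant $\mu_1$ is positive. By nondegeneracy, $\mu_1,\dots,\mu_k$ are all positive there. For small $\eta>0$ and large $R$, the given points thus lie in
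$$\big\{P=0,\ \ \|g\|^2+\|\mu A\|^2\le0,\ \ \mu_i\ge\eta\ (i\le k),\ \ \Delta^2\ge\eta,\ \ \|w\|^2\le R\big\}.$$
This is a patch with the stated sizes. Along any $C^1$ arc in it, $g$ vanishes identically, and (3) gives $\sum_{i\le k}\mu_i\frac{d}{d\tau}y_i=0$. So the patch is balanced. □

**Proposition 4** *Let $e\le m-1$. Let $\Lambda$ be a patch over $P$ with at most $m+3$ inequalities, balanced for a list $y$ of at most $m$ polynomials. If $y$ and the inequalities have sizes at most $4N$, then every $y$-chain in $\Lambda$ has length at most*
$$K_m\,\Pi\,\mathcal B\,N^e,\qquad K_m=2^{m(2m+3)}\big(4(m+1)(8m)^m\big)^{m-1}.$$

*Proof* Take a chain of length $L$ and apply Lemma 3. As long as more than one objective remains, apply Lemma 4 and then Lemma 3 again. Lemma 3 is used at most $m$ times and does not increase the size bounds. We obtain at least $2^{-m(2m+3)}L$ nondegenerate critical points of a system $(f;P,g)$ with one objective, where $f$ and $g$ have sizes at most $\sigma=4N(8m)^m$.

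At these points the gradients of $(P,g)$ are independent, so $g$ has $j\le e$ members. Since $\nabla f$ lies in their span, regularity says that the bordered Hessian of the Lagrangian is nonsingular. Thus the restriction of $f$ to $\{P=g=0\}$ has a nonsingular Hessian there.

Apply (2) and (3) to the list $(P,g)$. Our points are nonsingular zeros of the square system
$$P=0,\qquad g=0,\qquad D_1f=\dots=D_{e-j}f=0.$$
Each of the $e$ equations other than $P=0$ has size at most $(e+1)\sigma+2N\le(m+1)\sigma$. By Proposition 1, there are at most $\Pi\mathcal B((m+1)\sigma)^e$ such zeros. □

**Proposition 5** *Let $y_1,\dots,y_k,c_1,\dots,c_p$ be polynomials in $(x,u)\in\mathbb R^n\times\mathbb R^r$, of degree at most $\delta+1$ in $x$ and at most $2$ in $u$. Put $r'=r+p+k-1$. Every $y$-chain of regular critical points of $(y;c)$ has length at most*
$$K_k\,12^{r'}(1+r')^{k-1}\;n^{r+p+2k-2}\,\delta^n.$$

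*Proof* Normalize the multipliers by $\mu_k=1-\mu_1-\dots-\mu_{k-1}$. Regard $(u,\mu_1,\dots,\mu_{k-1},\nu)$ as $r'$ auxiliary variables, so that $N=n+r'$. Let $P$ be the system (5). It has $n+r+p$ equations, so $e=k-1$. The $n$ equations obtained by differentiating in $x$ have size $1$, and the others have size at most $2$. Hence $\Pi\le2^{r'}$.

Lift each point of the chain by its multipliers. Before normalization, the differential of (5) is surjective. Its kernel contains the direction $(0,\mu,\nu)$, which is transversal to $\{\sum_i\mu_i=1\}$. The gradients of $P$ are therefore independent at the lifted points. With $\Delta$ as in (2), these points lie in a patch
$$\{P=0,\ \ \mu\succeq0,\ \ \Delta^2\ge\eta,\ \ \|w\|^2\le R\},\qquad\eta>0,$$
whose $k+2$ inequalities have sizes at most $4N$.

Along an arc in this patch, (5) gives $\sum_i\mu_i\frac{d}{d\tau}y_i=0$. By (6), the patch is balanced for $y^\theta$. Take $\theta$ small and apply Proposition 4 with $m=k$. The result follows from $\binom{n+r'}{r'}\le(2n)^{r'}$ and $N\le(1+r')n$. □

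### 5.3 The main results

From now on $C(s)=(2s)^{Ks^2}$, where $K$ is a sufficiently large absolute constant.

**Theorem 1** *Let $F=(f_1,\dots,f_m)$ and $c=(c_1,\dots,c_p)$ be polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$ and $p\ge0$. Let $L$ be the length of an $F$-chain of critical points of $(F;c)$.*

i) *In all cases, $L\le C(m+p)\,n^{4m+3p}(2d-3)^n$.*

ii) *If the points are regular, then $L\le C(m+p)\,n^{2m+p-2}(d-1)^n$.*

iii) *If the points are regular, $d=2$ and $p=0$, then $L\le C(m)\,n^{m-1}$.*

*Proof* Item ii) is Proposition 5 with $r=0$ and $\delta=d-1$.

For item i), normalize $\sum_i\mu_i=1$ and regard the multipliers as $r=m+p-1$ auxiliary variables $u$. Put
$$\Gamma(x,u)=\sum_i\mu_i\nabla f_i(x)+\sum_j\nu_j\nabla c_j(x).$$
For large $R$, the lifted chain lies in
$$\{\|\Gamma\|^2\le0,\ \ \pm c_j\le0\ (j\le p),\ \ \mu\succeq0,\ \ \|(x,u)\|^2\le R\}.$$
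This is a patch over the empty list, with $\ell=m+2p+2$ inequalities. By (6), it is balanced for $F^\theta$. The inequalities and objectives have degree at most $2d-2$ in $x$ and at most $2$ in $u$.

For small $\theta$, Lemma 3 gives a chain of at least $2^{-m-\ell}L$ regular critical points of a system with the same degree bounds. This system has at most $m$ objectives and at most $\ell$ constraints. Apply Proposition 5 to it with $\delta=2d-3$. The exponent of $n$ is at most
$$(m+p-1)+(m+2p+2)+2m-2<4m+3p,$$
and the constant is at most $C(m+p)$.

For item iii), we may assume $m\ge2$, by item ii). Replacing $F$ by $F^\theta$, we may also assume that all multipliers are positive. Here $\Gamma=A(\mu)x+b(\mu)$, where $A$ and $b$ are affine in $\mu_1,\dots,\mu_{m-1}$.

Add $\frac\kappa2\|x\|^2-\langle a,x\rangle$ to every objective. By regularity, for small $(\kappa,a)$ the new set $\{\Gamma=0\}$ contains a manifold of dimension $m-1$ near each lifted point. Choose $\kappa$ so that the new $\det A$ is not identically zero. The set $\{(x,\mu):\det A(\mu)=0\}$ then has dimension at most $n+m-2$. For almost every $a$, it meets $\{\Gamma=0\}$ in dimension at most $m-2$. So the perturbed problem has a chain of length $L$ with $\mu\succ0$ and $\det A(\mu)\ne0$ at every point.

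At these points $x=uX(\mu)$, where $u=1/\det A(\mu)$ and $X=-(\operatorname{adj}A)\,b$ has degree at most $n$. Now take $\mu_1,\dots,\mu_{m-1}$ as the main variables, $u$ as the only auxiliary variable, and $\delta=2n$. The polynomials
$$P=u\det A(\mu)-1,\qquad y=F(uX(\mu))$$
have size $1$. For suitable $\eta>0$ and $R$, the patch $\{P=0,\ \mu_i\ge\eta\ (i\le m),\ \|w\|^2\le R\}$ contains the chain. It is balanced for $y$, because $\Gamma$ vanishes at $(uX(\mu),\mu)$. Proposition 4 applies with $N=m$, $e=m-1$ and $\mathcal B=3m(2n)^{m-1}$, and gives the result. □

**Theorem 2** *Under Condition 1, every $F$-chain of Pareto critical points has length at most*
$$\mathcal N=s^{s_0}\,C(s_0)\,n^{4s_0}\,(2d-3)^n. \tag{9}$$
*If the assumptions of Section 4 also hold, then Algorithm 1 stops at a weak Pareto point after at most $\mathcal N$ runs, for every choice of restarts.*

*Proof* Divide the chain into the classes of Lemma 1. The points of each class form a chain of critical points of a system of at most $s_0$ polynomials. Apply Theorem 1 i) to each class and add the bounds. By Proposition 3, the outputs of successive runs, read backwards, form a chain of Pareto critical points. So there are at most $\mathcal N$ runs, and the algorithm can stop only at a weak Pareto point. □

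For $d=2$ and fixed $s$, the number of runs is thus polynomial in the dimension. For fixed $n$, it is polynomial in $s$ and $d$.

**Corollary 1** *Under Condition 1, the Pareto critical set is a union of at most $\mathcal N$ layers, within each of which no point is better than another in every objective.*

*Proof* Group the points by the length of the longest chain of Pareto critical points that ends at them. □

## 6 The "group dynamic" problem

In the model of [2], $f_i$ measures the unsatisfied needs of agent $i$, and $q$ measures the inconvenience of a change. Given a ratio $\xi>0$ and shares $\varepsilon\succ0$, a move from $x$ to $x'\in\mathcal D$ is *worthwhile* if
$$F(x)-F(x')\succeq\xi\,q^2(x,x')\,\varepsilon.$$
We call $x\in\mathcal D$ a *trap* if no move to another point is worthwhile. A group may leave a trap when its resistance falls, when it shares costs differently, or when it receives outside help.

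**Corollary 2** *Assume Condition 1. Suppose that a group passes through successive traps, and that every agent is strictly better off at each trap than at the previous one. Then there are at most $\mathcal N$ traps. The ratio, the shares and the quasi distance satisfying (7) may change from one trap to the next.*

*Proof* Suppose that $x$ is not Pareto critical. Then there are $v\in\mathcal D-x$ and $\eta>0$ such that $f_i(x+\tau v)\le f_i(x)-\eta\tau$ for all $i$ and all small $\tau>0$. By (7), we have $q^2(x,x+\tau v)\le\beta^2\tau^2\|v\|^2$. So a short move in this direction is worthwhile. Hence every trap is Pareto critical, and Theorem 2 applies. □

The bound also survives arbitrary changes in the scales on which agents evaluate their payoffs.

**Corollary 3** *Assume Condition 1, and let $\psi_1,\dots,\psi_m:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Then $\max_i\psi_i\circ f_i$ takes at most $2^m\mathcal N$ distinct values at its local minimizers on $\mathcal D$.*

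*Proof* Let $I$ be the set of indices that attain the maximum at a local minimizer. This point is Pareto critical for $(f_i)_{i\in I}$, since otherwise a short feasible move would lower the maximum. Local minimizers with the same $I$ and distinct values form a chain for these objectives. Apply Theorem 2 for each $I$. □

## 7 Examples

Let $T$ be a real polynomial of degree $d\ge2$ with positive leading coefficient, whose $d-1$ critical points are real, simple and have distinct values. A small perturbation of the Chebyshev polynomial has these properties. In both problems $\mathcal D=\mathbb R^n$.

**Problem 1** Let all objectives equal $\sum_ja_jT(x_j)$, with generic $a_j>0$. There are $(d-1)^n$ critical points, with nonsingular Hessians and distinct values. They form a chain of regular Pareto critical points.

So the order $d^n$ in Theorem 1 i) is optimal for fixed $m$ and $n$. For $p=0$, Theorem 1 ii) is optimal up to the factor $C(m)n^{2m-2}$.

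**Problem 2** Let $2\le m\le n+1$. Divide $\{1,\dots,n\}$ into blocks $B_2,\dots,B_m$, each with at least $\lfloor n/(m-1)\rfloor$ elements. With distinct generic $a_j>0$, put
$$f_1=-\sum_{j=1}^na_jT(x_j),\qquad f_i=\sum_{j\in B_i}T(x_j)\quad(i\ge2).$$
The criticality equations are
$$(\mu_i-\mu_1a_j)\,T'(x_j)=0,\qquad j\in B_i.$$

Fix a large number $Q$ and choose an index $l_i$ in each block. For every other index $j$, let $x_j$ be any critical point of $T$. Let $x_{l_i}$ be the large positive solution of $f_i=Q$. This point is critical, with $\mu_1=1$ and $\mu_i=a_{l_i}$. It is regular, because differentiation in the unchosen $x_j$ and in $\mu_2,\dots,\mu_m$ gives a diagonal matrix with the nonzero entries $(a_{l_i}-a_j)T''(x_j)$ and $T'(x_{l_i})$.

Different choices give different vectors $(T(x_j))_j$, and hence different values of $f_1$ for generic $a$. Order the points by $f_1$, and replace $Q$ by $Q+l\eta$ at the $l$-th point. For small $\eta>0$, we obtain a chain of regular Pareto critical points of length at least
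$$\Big\lfloor\frac{n}{m-1}\Big\rfloor^{m-1}(d-1)^{n-m+1}.$$
So a factor polynomial in $n$ is necessary in Theorem 1 ii). Taking $d=2$ shows that the order $n^{m-1}$ in Theorem 1 iii) is optimal for fixed $m$.

## 8 Final remarks

Although Pareto critical values usually form a continuum, their chains obey a bound of the same order in the degree as the critical values of one polynomial. For piecewise polynomial DC problems, this bounds the number of strictly improving restarts that separate the method of [2] from a weak Pareto point.

Two gaps remain. We do not know whether the base $2d-3$ can be replaced by $d-1$ for chains that are not regular. For regular chains without constraints, with $m\ge2$ and $d\ge3$ fixed, we have only located the exponent of $n$ between $m-1$ and $2m-2$.

## References

1. Barvinok, A.I.: On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. Math. Z. 225, 231–244 (1997)
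2. Bento, G.C., Bitar, S.D.B., Cruz Neto, J.X., Soubeyran, A., Souza, J.C.O.: A proximal point method for difference of convex functions in multi-objective optimization with application to group dynamic problems. Comput. Optim. Appl. 75, 263–290 (2020)
3. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922
4. Bento, G.C., Cruz Neto, J.X., López, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem. SIAM J. Optim. 28, 1104–1120 (2018)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
6. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. 15, 953–970 (2005)
7. Budney, R., Kaczynski, T.: Bifiltrations and persistence paths for 2-Morse functions. Algebr. Geom. Topol. 23, 2895–2924 (2023)
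8. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity 14, 20–52 (2005)
9. Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)
10. Khovanskii, A.G.: Fewnomials. American Mathematical Society, Providence (1991)
11. Kim, D.S., Pham, T.-S., Tuyen, N.V.: On the existence of Pareto solutions for polynomial vector optimization problems. Math. Program. 177, 321–341 (2019)
12. Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. 15, 275–280 (1964)
13. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects m-homogeneous structures. Appl. Math. Comput. 24, 101–113 (1987)
14. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. 20, 485–502 (2009)
15. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
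16. Smale, S.: Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Peixoto, M. (ed.) Dynamical Systems, pp. 531–544. Academic Press, New York (1973)
17. Tuyen, N.V., Dao, M.N., Nghi, T.V.: A proximal subgradient algorithm for constrained multiobjective DC-type optimization. arXiv:2512.24717
18. van Rooij, H., Vermeersch, C., Deferme, M., De Moor, B.: Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806
19. Wan, Y.-H.: Morse theory for two functions. Topology 14, 217–228 (1975)
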